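# THREE TOKENS CAN HIDE A KEY AND FOUR CANNOT: THE GENERATIVE LEAP OF MULTI-HEAD ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generative leap of a Gaussian model determines the power of the dimension $d$ that efficient learning requires. For softmax attention with fixed queries, it is known to be at most two when all keys and values are mutually orthogonal. We allow arbitrary keys and values and find that the answer is governed by the context length $L$.

For hard attention there is a sharp threshold. If $L\le3$, the leap is unbounded as the number of heads $H$ grows, and no fixed power of $d$ suffices for statistical-query learning. If $L\ge4$, the leap is bounded by a constant that depends only on $L$, and learning is fixed-parameter tractable. Both computational conclusions extend to sufficiently sharp softmax. The threshold arises because four points in the plane, unlike three, need not be in convex position.

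If $L\ge H+2$, every layer has leap at most two at every temperature. One spectral algorithm then learns all such layers from $C(H,L,\varepsilon)\,d$ samples, with no orthogonality, separation or rank assumption.

## 1 INTRODUCTION

A Gaussian multi-index model is learned in stages. The learner conditions on the label and on the directions already found, then looks for a moment that reveals a new direction. The largest degree it ever needs is the *generative leap* $k^\star$. About $d^{\max(1,k^\star/2)}$ samples suffice in polynomial time, and there are matching lower bounds in restricted models of computation (Damian et al., 2025; Diakonikolas et al., 2025). ReLU networks have $k^\star\le2$ whatever their weights. We ask whether attention has a comparable guarantee.

Our starting point is Anonymous (2027), who studied a head that selects a token along a key direction and reads it along an orthogonal value direction. They showed that the value acts as a catalyst for learning the key, and that mutually orthogonal heads have generative exponent two. They asked whether heads that share a selection subspace can raise the exponent. Such heads can cancel one another, and the calculation for orthogonal heads no longer applies.

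**Result.** For sums of $H$ heads with arbitrary keys and values, we prove the following (Theorems 1 and 2).

| Context length | Attention | Worst-case leap |
|---|---|---|
| $L=2$ | hard | at least $H$, for odd $H$ |
| $L=3$ | hard | unbounded in $H$ |
| $L\ge4$ | hard | at most $k_L$, independent of $H$ |
| $L\ge H+2$ | any temperature | at most $2$ |

The threshold has a geometric explanation. A hard head always selects a vertex of the convex hull of the tokens. With two or three tokens in a plane, every token is a vertex, and heads can be arranged so that their selections match any prescribed number of Gaussian moments. With four tokens, one may lie inside the hull of the others. That token is never selected, and on average it has small norm. We show that this effect survives every cancellation between heads that removes the low-degree correlations, in key subspaces of any dimension.

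**The size of the gap.** With three tokens, the exponent of $d$ in the statistical-query (SQ) complexity is unbounded. With four tokens, a single exponent works for every number of heads and every accuracy.

**Organisation.** Section 2 defines the model. Section 3 reduces the problem to one about keys alone. Section 4 treats long contexts, Section 5 proves the threshold, and Section 6 gives the algorithm and the SQ lower bound. Proofs are in Appendix A.

**Contributions.**

1. A catalyst lemma for arbitrary, non-orthogonal weights (Lemma 3), and leap at most two for every layer with $L\ge H+2$ (Theorem 1).
2. The exact context length at which the leap of hard attention becomes bounded (Theorem 2).
3. Learning algorithms whose cost is uniform over the weights (Theorem 3), and an SQ lower bound below the threshold (Theorem 4).

**Related work.** *Generative exponents.* The generative exponent is due to Damian et al. (2024), and its multi-index form to Damian et al. (2025) and Diakonikolas et al. (2025). Our algorithm follows their scheme of growing a subspace by conditional moments. Chen et al. (2021) introduced for ReLU networks the filtering argument that we use in Lemma 1. Second moments are known to suffice for continuous piecewise linear functions (Damian et al., 2025) and for homogeneous Lipschitz functions (Diakonikolas et al., 2025). Hard attention is piecewise linear and homogeneous, but it is discontinuous, and Theorem 2 shows that those conclusions fail for it. Our two-token example adapts the planar construction of Diakonikolas et al. (2020). The three-token example uses the sign parametrisation of Hobby & Rice (1965).

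*Learning attention.* The value catalyst and the Mehler expansion of the attention kernel come from Anonymous (2027). Troiani et al. (2025) view attention networks as sequence multi-index models and characterise message-passing thresholds for a given link function. Chen & Li (2024) learn non-degenerate multi-head layers on Boolean tokens, with an exponent of $d$ that grows with $H$. They also prove a $d^{\Omega(H)}$ SQ lower bound on two tokens. Their queries depend on the input, so their model and ours are incomparable. Bhattamishra et al. (2026) and Kim & Kim (2026) let the learner choose its inputs. We know of no earlier bound on the leap of attention with arbitrary weights.

## 2 SETUP AND THE MULTI-HEAD LAYER

Let $X\in\mathbb R^{L\times d}$ have independent rows $x_i\sim\mathcal N(0,I_d)$. For $\beta\in[0,\infty)$ put $a(s)=\mathrm{softmax}(\beta s)$. For $\beta=\infty$, called *hard attention*, $a(s)$ is the indicator vector of the largest coordinate of $s$. We say that the corresponding token *wins*.

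**Definition 1 (Layer).** *A layer with $H$ heads is a function*
$$F(X)=\sum_{h=1}^H\big\langle a(Xw_h),\,Xu_h\big\rangle,\qquad \|w_h\|=1,\quad\|u_h\|\le1 .$$
*The label is $y=F(X)+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$ and $0\le\sigma\le1$.*

This is the additive multi-head model of Anonymous (2027) with every orthogonality assumption removed. Keys may be linearly dependent or arbitrarily close, and they may overlap the values.

For a subspace $S\subseteq\mathbb R^d$, write $X_S=XP_S$ and $Z=X-X_S$.

**Definition 2 (Blindness and leap).** *A random variable $G$ is $k$-blind to $Z$ if $\mathbb E[p(Z)\mid G]=\mathbb E\,p(Z)$ for every polynomial $p$ of degree at most $k$. A subspace $S$ is $k$-blind if $(y,X_S)$ is $k$-blind to $Z$. The leap $k^\star(F)$ is the least $k\ge1$ such that, for every $k$-blind $S$, $F$ is almost surely a function of $X_S$.*

This is the generative leap with the known subspace shared by all tokens. By uniqueness of Fourier transforms, $S$ is $k$-blind exactly when
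$$\mathbb E\big[e^{\mathrm i\lambda y+\mathrm i\langle\Xi,X_S\rangle}p(Z)\big]=0 \tag{1}$$
for all $\lambda$, all $\Xi$ and all centred $p$ of degree at most $k$. Noise multiplies the left side by $e^{-\lambda^2\sigma^2/2}$, so it does not affect the leap.

## 3 THE VALUES EXPOSE A PROFILE OF THE KEYS

We begin with two elementary facts.

**Lemma 1 (Filtering).** *Let $Z$ be standard Gaussian in $\mathbb R^N$, and let $G(Z)\in\mathbb R$ be $2$-blind. If $G\le c$ almost everywhere on $\{\|Z\|^2\le N\}$, then $G\le c$ almost everywhere.*

**Lemma 2 (Walls).** *Let $L\ge3$, and let $F$ be a hard layer with distinct keys and nonzero values. If $F$ is almost surely a function of $X_S$, then $S$ contains every key and every value.*

The next object records the signed amount of attention that each token receives.

**Definition 3 (Profile).** *Let $Z\in\mathbb R^{L\times r}$ be standard Gaussian with rows $z_i$. A profile with $m\ge1$ heads is a map*
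$$\Phi(Z)=\sum_{h=1}^m c_h\,a(Zw_h)\in\mathbb R^L,$$
*where the $w_h\in\mathbb R^r$ are distinct unit vectors and the $c_h$ are nonzero reals.*

**Lemma 3 (Catalyst for arbitrary weights).** *Let $L\ge3$, $\beta\in(0,\infty]$ and $k\ge2$. If a layer with $H$ heads has $k^\star(F)>k$, then some profile with at most $H$ heads, and with the same $L$ and $\beta$, is $k$-blind.*

The label is a single scalar. Once a value direction is known, however, varying the value scores reveals the moments of $Z$ conditional on the whole vector $\Phi$. It remains to decide when a profile can be blind.

## 4 LONG CONTEXTS HAVE LEAP AT MOST TWO AT EVERY TEMPERATURE

If there are more tokens than heads, each head can be given its own token. The remaining tokens are bystanders, and they produce a degree-two signal.

**Lemma 4 (Bystanders).** *If $\beta\in(0,\infty]$ and $L\ge m+2$, no profile with $m$ heads is $2$-blind.*

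**Theorem 1 (Leap two for long contexts).** *If $L\ge H+2$, every layer with $H$ heads satisfies $k^\star(F)\le2$, for every $\beta\in[0,\infty]$.*

**Remark 1 (Unequal temperatures).** If the keys are distinct, the same proof allows a separate $\beta_h\in(0,\infty]$ for each head. The finite-temperature case of Lemma 4 needs only one head with finite $\beta_h$.

## 5 THE FOUR-TOKEN THRESHOLD

In this section $\beta=\infty$ and the number of heads is unrestricted. Let $\mathcal C=\{s\in\mathbb R^L:s_1>s_j\text{ for all }j>1\}$. For independent $s,g\sim\mathcal N(0,I_L)$, put $s'=\rho s+\sqrt{1-\rho^2}\,g$ and define
$$C(\rho)=\Pr(s,s'\in\mathcal C),\qquad K(\rho)=\mathbb E\big[\mathbf 1\{s,s'\in\mathcal C\}\,(s_1^2+g_1^2-2)\big].$$
The Taylor coefficients of $C$ are sums of squares, by Mehler's formula. Those of $K$ have no such form. From four tokens on, they are nevertheless eventually positive.

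**Lemma 5 (Eventual positivity).** *Let $L\ge4$. On $[-1,1]$ we have absolutely convergent expansions $C(\rho)=\sum_kC_k\rho^k$ and $K(\rho)=\sum_kK_k\rho^k$. Both $k^{3/2}C_k$ and $k^{3/2}K_k$ converge to positive limits.*

**Remark 2 (Why four).** View $(s_i,g_i)$ as $L$ points in the plane, and let $\alpha$ be the exterior angle of their convex hull at the first point, or $0$ if that point is interior. Then $C(\cos\theta)=\mathbb E(\alpha-\theta)_+/2\pi$. So the singularity of $C$ at $\rho=1$ measures the probability that the first point is a vertex, which for $L=4$ is the subject of Sylvester's four-point problem. The singularity of $K$ measures the derivative of that probability when the point is dilated. For $L\le3$ the probability is identically one.

Fix $k_L\ge2$ such that $C_k>0$ and $K_k>0$ for all $k\ge k_L-1$.

**Lemma 6 (Four or more tokens).** *If $L\ge4$, no hard profile is $k_L$-blind.*

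Below four tokens, blind profiles exist to every order.

**Lemma 7 (Two tokens).** *Let $L=2$ and let $k$ be odd. The hard profile whose keys are the vertices of a regular $k$-gon in $\mathbb R^2$, with all $c_h=1$, takes two values and is $(k-1)$-blind.*

**Lemma 8 (Three tokens).** *Let $L=3$ and let $k\ge3$ be odd. There is a nonconstant hard profile, with keys in $\mathbb R^2$ and $c_h=\pm1$, that takes at most seven values and is $(k-1)$-blind.*

Rotational symmetry is not enough for Lemma 8, because the shape of the triangle of tokens also carries information. We cancel this information by balancing even against odd angular frequencies. A topological argument then makes the cancellation exact.

**Theorem 2 (Four-token threshold).** *For hard attention and $L\ge2$,*
$$\boxed{\ \sup_F k^\star(F)<\infty\quad\Longleftrightarrow\quad L\ge4,\ }$$
*where the supremum runs over all dimensions, numbers of heads, keys and values. For $L\ge4$ it is at most $k_L$. For $L=2$ and odd $H$, some layer with $H$ heads has $k^\star(F)\ge H$.*

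In particular, sharing a selection subspace can raise the exponent. On two tokens, three hard heads with keys at $120^\circ$ and a common value already do so.

## 6 ALGORITHMIC AND SQ CONSEQUENCES

The algorithm starts from $S=\{0\}$. It estimates the moments (1) on a fixed grid of frequencies, adds a leading singular vector to $S$, and repeats until no moment is large. It then fits a polynomial in $X_S$.

**Theorem 3 (Learning uniformly over the weights).** *Fix $H$, $L$ and $\varepsilon>0$. There are finite constants $A$ and $\beta_0$, depending only on $(H,L,\varepsilon)$, for which the following holds. In each case below, a single algorithm learns every layer with at most $H$ heads: with probability at least $0.9$ it returns $\widehat F$ with $\|\widehat F-F\|_{L^2}\le\varepsilon$.*

1. *If $L\ge H+2$ and $\beta\in[0,\infty]$, it uses $Ad$ samples and $Ad^3$ arithmetic operations.*
2. *If $L\ge4$ and $\beta\in[\beta_0,\infty]$, it uses $Ad^{k_L}$ samples and $Ad^{2k_L}$ arithmetic operations.*

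The algorithm is not given $\beta$ or $\sigma$. The linear dependence on $d$ in part 1 is necessary, since the case $\beta=0$ is linear regression.

A statistical query of tolerance $\tau$ returns $\mathbb E\,q(X,y)$ to within $\tau$, for a chosen function with $|q|\le1$.

**Theorem 4 (No fixed exponent below four tokens).** *Let $L\in\{2,3\}$, let $k\ge3$ be odd, and let $\delta\in(0,1)$. There are $H$ and $\varepsilon,c,c'>0$, independent of $d$ and with $H=k$ when $L=2$, such that the following holds for large $d$. Any SQ algorithm that learns hard layers with $H$ heads to $L^2$ error $\varepsilon$, with probability $2/3$, makes at least $\exp(cd^\delta)$ queries or uses tolerance below*
$$c'\,d^{-(1-\delta)k/4}.$$
*This holds at every noise level, including $\sigma=0$. For $\sigma=1$ it also holds for softmax layers at any $\beta\ge d^k$.*

## 7 DISCUSSION

Cancellation between heads can force an arbitrarily large power of $d$, but for hard attention it can do so only on two or three tokens. Once there are two more tokens than heads, no arrangement of keys and values costs more than a linear number of samples. Lower bounds proved on two-token inputs therefore need not carry over to longer contexts.

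**Remark 3 (Queries behave differently).** The restriction to fixed queries cannot simply be dropped. Take a query plane, a key plane and a value $u$, all mutually orthogonal. Let $\theta$ be the angle of an additional token in the query plane. Give head $h$ the value $u$ and the unit key at angle $\theta+2\pi h/H$.

The label depends on the query plane only through $\theta$ modulo $2\pi/H$. Averaging over rotations, as in Lemma 7, shows that the complement of that plane is $(H-1)$-blind. For $L\ge3$ and $\beta>0$, incongruent angles give different functions, by Lemma 2 applied to the hard limit of their difference. So normalised input-dependent queries can have leap at least $H$ at every such length and temperature.

**Limitations.** The constants $A$ and $\beta_0$ come from compactness and are not explicit. We do not compute $k_L$, or bound the number of heads in Lemma 8. For $4\le L\le H+1$, our learning guarantee covers hard attention and sufficiently sharp softmax, and leaves intermediate temperatures open. The tokens are Gaussian and the readout is additive. The algorithm is spectral, and we make no claim about gradient descent.

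## A DEFERRED PROOFS

**Proof of Lemma 1.** Blindness gives $\mathbb E[(\|Z\|^2-N)\mathbf 1\{G>c\}]=0$. Almost everywhere on $\{G>c\}$ the integrand is strictly positive, so this event is null. □

**Proof of Lemma 2.** Fix $h$ and consider the wall
$$\langle w_h,x_1\rangle=\langle w_h,x_2\rangle>\langle w_h,x_j\rangle\qquad(j\ge3).$$
At a generic point of the wall, every other head has a unique winner. Indeed, a tie hyperplane $\langle w_g,x_i-x_j\rangle=0$ with $g\ne h$ contains the wall only if $\{i,j\}=\{1,2\}$ and $w_g=-w_h$. For that head, tokens 1 and 2 both lose to token 3.

Near such a point, $F$ is linear on each side of the wall, and the two gradients differ by $(e_1-e_2)u_h^\top\ne0$. If $F$ is a function of $X_S$, both gradients have rows in $S$, so $u_h\in S$. The gradient is also invariant under translation by matrices with rows in $S^\perp$. No such translation can therefore cross the wall, which means $w_h\in S$. □

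**Proof of Lemma 3.** Merge heads with equal keys and discard heads with zero value; the norms of the values play no role here. Let $S$ be a $k$-blind subspace such that $F$ is not a function of $X_S$. Call a head *hidden* if $w_h\perp S$.

By Fubini's theorem, almost every matrix $V$ with rows in $S$ has two properties:

- For every integer $t\ge1$, the variable $F(tV+Z)$ is $k$-blind to $Z$.
- For every head that is not hidden, $Vw_h$ has a unique largest coordinate $i_h$.

Put $b(V)=\sum_{h\text{ not hidden}}(Vu_h)_{i_h}$. As $t\to\infty$, uniformly on bounded sets of $Z$,
$$t^{-1}F(tV+Z)\longrightarrow b(V)+\sum_{h\text{ hidden}}\langle a(Zw_h),Vu_h\rangle. \tag{2}$$

*Case 1: some hidden head has $P_Su_h\ne0$.* Let $p$ be centred and of degree at most $k$. Dominated convergence in (2) gives
$$\mathbb E\Big[p(Z)\exp\Big(\mathrm i\sum_{h\text{ hidden}}\langle a(Zw_h),Vu_h\rangle\Big)\Big]=0$$
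for almost every $V$, hence for every $V$ by continuity. Choose $e\in S$ so that the numbers $c_h=\langle e,u_h\rangle$, over hidden $h$, are not all zero. Let $\Phi$ be the profile formed by the hidden heads with $c_h\ne0$. Taking $V=ve^\top$ gives $\mathbb E[p(Z)e^{\mathrm i\langle v,\Phi\rangle}]=0$ for all $v\in\mathbb R^L$. Thus $\Phi$ is $k$-blind.

*Case 2: every hidden head has $P_Su_h=0$.* The limit in (2) is then the constant $b(V)$. A function of a blind variable is blind, so Lemma 1 applies to $|t^{-1}F(tV+Z)-b(V)|$. It follows that the essential supremum of this quantity over *all* $Z$ tends to zero.

We may therefore replace $Z$ by $tZ$ and conclude that $t^{-1}F(t(V+Z))\to b(V)$ for almost every $Z$. On the other hand, $t^{-1}F(tX)$ converges almost everywhere to the hard layer with the same weights. That layer is thus a function of $X_S$. By Lemma 2 all weights lie in $S$, contradicting the choice of $S$. So Case 1 holds. □

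**Proof of Lemma 4.** *Finite $\beta$.* Let $G=\sum_{i\le m}\mathrm{sign}(c_i)\Phi_i$. For every $Z$,
$$G\le\sum_h|c_h|\big(1-a_L(Zw_h)\big)<\sum_h|c_h|.$$
By continuity, the maximum of $G$ on any closed ball is strictly below $\sum_h|c_h|$.

Now take $z_h=tw_h$ for $h\le m$, and $z_i=0$ for $i>m$. The keys are distinct unit vectors, so head $h$ concentrates on token $h$ as $t\to\infty$. Hence $G\to\sum_h|c_h|$. By Lemma 1 and continuity, $G$ is not $2$-blind, and so neither is $\Phi$.

*$\beta=\infty$.* Let $\mathcal E$ be the event that $\Phi_1,\dots,\Phi_m$ are all nonzero. It occurs exactly when each of the first $m$ tokens wins one head. Let $\mathcal E_0$ be the same event with the competition restricted to those $m$ tokens, and define
$$P=\{z:\langle w_h,z\rangle<\max_{i\le m}\langle w_h,z_i\rangle\text{ for all }h\}.$$
Up to a null set, $\mathcal E=\mathcal E_0\cap\{z_j\in P\text{ for all }j>m\}$. Condition on $z_1,\dots,z_m$ and write $\gamma$ for the Gaussian measure. Then
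$$\mathbb E\big[\mathbf 1_{\mathcal E}\langle z_{m+1},z_{m+2}\rangle\big]=\mathbb E\Big[\mathbf 1_{\mathcal E_0}\,\gamma(P)^{L-m-2}\,\Big\|\int_Pz\,d\gamma\Big\|^2\Big].$$
The integrand on the right is nonnegative. Suppose each $z_h$ is close to $w_h-2w_1$. Then $\mathcal E_0$ holds, the open set $P$ contains $-2w_1$, and $P\subset\{z:\langle w_1,z\rangle<0\}$. So the integrand is positive on an open set, and the expectation is positive. Since $\mathcal E$ is determined by $\Phi$, the profile is not $2$-blind. □

**Proof of Theorem 1.** For $\beta>0$, combine Lemmas 3 and 4. For $\beta=0$ the layer is linear, and $\mathbb E[FZ]=0$ already makes it a function of $X_S$. □

**Proof of Lemma 5.** Let $\Omega=\mathbb C\setminus\{\rho\in\mathbb R:|\rho|\ge1\}$. We use the following case of singularity analysis (Flajolet & Sedgewick, 2009, Theorem VI.5). Suppose $f$ is holomorphic on $\Omega$ and, within $\Omega$,
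$$f(\rho)=b_0-b_1\sqrt{1-\rho}+O(|1-\rho|)\ \text{ as }\rho\to1,\qquad f(\rho)=O(|1+\rho|)\ \text{ as }\rho\to-1. \tag{3}$$
Then the $k$th Taylor coefficient of $f$ is $\frac{b_1}{2\sqrt\pi}k^{-3/2}+O(k^{-2})$. We verify these hypotheses, with $b_1>0$, for both $C$ and $K$.

*Continuation to $\Omega$.* Write out the density of $(s,s')$ and integrate the radial variable in $\mathbb R^{2L}$. Use the identity $s_1^2+g_1^2=(s_1^2+s_1'^2-2\rho s_1s_1')/(1-\rho^2)$. With $\Delta=1-2\rho\langle s,s'\rangle$ and a constant $\nu_L$, this gives
$$C(\rho)=\nu_L(1-\rho^2)^{L/2}\int\Delta^{-L},$$
$$K(\rho)+2C(\rho)=2L\nu_L(1-\rho^2)^{L/2}\int(s_1^2+s_1'^2-2\rho s_1s_1')\,\Delta^{-L-1}.$$
Both integrals are over $\mathbb S^{2L-1}\cap(\mathcal C\times\mathcal C)$. There $|2\langle s,s'\rangle|\le1$, so both expressions are holomorphic on $\Omega$.

*Dilating one token.* Let $C^t$ be defined like $C$, with $(s_1,g_1)$ replaced by $(ts_1,tg_1)$. Then $C=C^1$, and differentiating the Gaussian density gives $K=\partial_tC^t|_{t=1}$. The vectors
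$$D=(ts_1-s_j)_{j>1},\qquad D'=(tg_1-g_j)_{j>1}$$
are independent, each with the density $\varphi_t$ of $\mathcal N(0,I+t^2\mathbf 1\mathbf 1^\top)$. Put $\zeta=\sqrt{1-\rho^2}/|\rho|$, and write $v^-$ for the coordinatewise negative part of $v$. For $\rho>0$,
$$C^t=\Pr\big(D>\zeta (D')^-\big)=\int\varphi_t(v)\int_{x>0}\varphi_t(x+\zeta v^-)\,dx\,dv. \tag{4}$$
For $\rho<0$,
$$C^t=\Pr(0<D<\zeta D')=\zeta^{L-1}\int_{v>0}\varphi_t(v)\prod_jv_j\int_{[0,1]^{L-1}}\varphi_t(\zeta\,x\odot v)\,dx\,dv. \tag{5}$$
For complex $(\zeta,t)$ near $(0,1)$, the integrands are dominated by a fixed Gaussian. So both right sides are holomorphic there. By the identity theorem, (4), (5) and their $t$-derivatives represent $C$ and $K$ near $\pm1$ in $\Omega$, with $\zeta=\pm\sqrt{1-\rho^2}/\rho$. Formula (5) gives the second condition in (3).

*The leading singularity.* For each $j$, the mean of $(D_j')^-$ times the density of $D_j$ at zero equals $1/2\pi$. Differentiating (4) therefore gives
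$$\partial_\zeta C^t\big|_{\zeta=0}=-\frac{L-1}{2\pi}\,\Pi(t),\qquad \Pi(t)=\Pr(D_3,\dots,D_L>0\mid D_2=0).$$
Here $\Pi(t)$ is the orthant probability of $L-2$ centred Gaussians with common correlation $t^2/(1+2t^2)$.

By Plackett's identity (Plackett, 1954), the derivative of an orthant probability in one correlation is the density of that pair at the origin, times the conditional orthant probability of the other coordinates. This is positive. Since $L-2\ge2$, there is at least one pair, and so $\Pi'(1)>0$.

Finally, $\zeta=\sqrt{2(1-\rho)}\,(1+O(|1-\rho|))$. Hence (3) holds with $b_1$ a positive multiple of $\Pi(1)$ for $C$, and of $\Pi'(1)$ for $K$. The coefficients are absolutely summable, so the expansions extend to $\rho=\pm1$ by continuity. □

**Proof of Lemma 6.** Suppose $\Phi$ is $k_L$-blind, and put $T_k=\sum_hc_hw_h^{\otimes k}$. If $Z'$ is a $\rho$-correlated copy of $Z$, then
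$$\mathbb E[\Phi_1(Z)\Phi_1(Z')]=\sum_{g,h}c_gc_h\,C(\rho\langle w_g,w_h\rangle)=\sum_k\rho^kC_k\|T_k\|^2 .$$
By Mehler's formula, the degree-$k$ Hermite component of $\Phi_1$ has squared norm $C_k\|T_k\|^2$. Blindness therefore gives $T_{k_L-1}=0$ and $T_{k_L}=0$. The keys have unit norm, so contracting two indices of $T_k$ gives $T_{k-2}$. Hence $T_k=0$ for all $0\le k\le k_L$.

Now test $\Phi_1^2$ against $\|z_1\|^2-r$. For each pair of heads, only the coordinates of $z_1$ in the span of their keys contribute. Thus
$$0=\mathbb E\big[\Phi_1^2\,(\|z_1\|^2-r)\big]=\sum_{g,h}c_gc_h\,K(\langle w_g,w_h\rangle)=\sum_{k>k_L}K_k\|T_k\|^2 .$$
Every $K_k$ in the last sum is positive, so all $T_k$ vanish. This says that $\sum_hc_hp(w_h)=0$ for every polynomial $p$. The keys are distinct, so all $c_h=0$, a contradiction. □

**Proof of Lemma 7.** Identify $\mathbb R^2$ with $\mathbb C$ and put $\theta=\arg(z_1-z_2)$. Then $\Phi_1+\Phi_2=k$, and
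$$\Phi_1-\Phi_2=\sum_{h=1}^k\mathrm{sign}\cos(\theta-2\pi h/k)=(-1)^{(k-1)/2}\,\mathrm{sign}\cos k\theta .$$
The last equality follows from the Fourier series of the square wave, since the sum keeps only frequencies divisible by $k$.

Let $\deg p<k$. The function $\mathrm{sign}\cos k\theta$ is invariant under rotating both tokens by $2\pi/k$. In $\mathbb E[p\;\mathrm{sign}\cos k\theta]$ we may therefore average $p$ over these $k$ rotations. All angular frequencies of $p$ are below $k$, so the averaged polynomial is invariant under every rotation. Rotation by $\pi/k$ then negates the expectation, which must be zero. □

**Proof of Lemma 8.** Let $U:\mathbb R/2\pi\mathbb Z\to\{\pm1\}$ be a step function with period $2\pi/k$. At each jump $\theta$, place a head with key $e^{\mathrm i\theta}$ and coefficient equal to half the jump.

Let $o=\pm1$ be the orientation of the triangle $z_1z_2z_3$. Let $\theta_j$ be the angle of the outer normal to the side opposite $z_j$, and put $\chi_j=o\,U(\theta_j)$. Token 1 wins the keys on the shorter arc between $\theta_2$ and $\theta_3$. So $\Phi_1=(\chi_3-\chi_2)/2$, and cyclically. In particular, $\Phi$ takes at most seven values.

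Let $\mathcal P$ be the space of centred polynomials of degree below $k$. It suffices to find $U$ with $\int U=0$ and
$$\mathbb E\Big[p\prod_{j\in J}\chi_j\Big]=0\qquad\text{for all }p\in\mathcal P\text{ and all nonempty }J\subseteq\{1,2,3\}. \tag{6}$$
Indeed, (6) makes $(\chi_1,\chi_2,\chi_3)$, and hence $\Phi$, $(k-1)$-blind. A mean-zero $U$ has a jump, and then $\Phi$ is nonconstant by the wall argument of Lemma 2.

*Step 1: odd and even conditions.* Consider $\int U=0$ and the conditions with $|J|\in\{1,3\}$. These are finitely many equations, which we write as $R(U)=0$ in $\mathbb R^N$. The map $R$ is odd. It is continuous in $L^1$ on $\pm1$-valued functions, because each $\theta_j$ is uniformly distributed.

For $|J|=2$, symmetry among the tokens reduces (6) to $J=\{2,3\}$. As in Lemma 7, we may average $p$ over all rotations. Equivalently, we may average $\chi_2\chi_3=U(\theta_2)U(\theta_3)$ over all rotations, which replaces it by $\sum_{m\in\mathbb Z}|\widehat U_m|^2\cos m(\theta_3-\theta_2)$. We have $\theta_3-\theta_2=\pm(\pi-\psi)$, where $\psi$ is the interior angle at $z_1$. So the remaining condition is
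$$Q(U):=\sum_{m\in\{k,2k,\dots\}}|\widehat U_m|^2\,q_m=0,\qquad q_m(p):=(-1)^m\,\mathbb E[p\cos m\psi].$$
Here $Q$ takes values in the finite-dimensional space $\mathcal Q=\mathrm{span}\{q_k,q_{2k},\dots\}\subseteq\mathcal P^*$, on which we fix an inner product. By the Riemann–Lebesgue lemma, $q_m\to0$.

*Step 2: the signs alternate.* We claim that, for each $p$, the number $\mathbb E[p\cos m\psi]$ either vanishes for all $m$ or has one strict sign for all large $m$.

Put $r=|z_1-z_2|/\sqrt3$ and $s=|z_1-z_3|/\sqrt3$. The density of $(r,s,\psi)$ is proportional to $rs\exp(-r^2-s^2+rs\cos\psi)$. Condition $p$ on the two differences and average it over $O(2)$. This replaces it by a polynomial in $r^2$, $s^2$ and $rs\cos\psi$.

Now expand $e^{rs\cos\psi}$ and integrate out $r$ and $s$. The monomial $r^{2i}s^{2j}(rs\cos\psi)^l$ contributes
$$\frac{\Gamma(n/2+1+i)\,\Gamma(n/2+1+j)}{4\,(n-l)!}$$
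to the coefficient of $\cos^n\psi$, read as zero if $n<l$. This is $\Gamma(n/2+1)^2/n!$ times a polynomial in $n$. Hence, for some polynomial $W_p$,
$$\mathbb E[p\cos m\psi]=\sum_n\frac{\Gamma(n/2+1)^2}{n!}\,W_p(n)\int_0^\pi\cos^n\psi\,\cos m\psi\,d\psi .$$
The series converges geometrically. The integral is positive when $n-m$ is even and nonnegative, and is zero otherwise. A nonzero polynomial eventually has one strict sign, which proves the claim.

Since $k$ is odd, its multiples have both parities. Every nonzero linear functional on $\mathcal Q$ therefore takes both signs on every tail of $(q_k,q_{2k},\dots)$. So no tail lies in a closed half-space through the origin, and every tail generates $\mathcal Q$ as a convex cone.

*Step 3: real-valued solutions.* Choose disjoint finite sets $M_0,\dots,M_N$ of multiples of $k$, such that each family $\{q_m\}_{m\in M_j}$ generates $\mathcal Q$ as a cone. Express the vectors of a basis of $\mathcal Q$, and their negatives, as nonnegative combinations of each family. This gives continuous functions $b_m(\eta)\ge0$, vanishing at $\eta=0$, with $\sum_{m\in M_j}b_m(\eta)q_m=\eta$. Put
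$$f_{j,\eta}(\theta)=2\sum_{m\in M_j}\sqrt{b_m(\eta)}\,\cos m\theta .$$
On a small closed ball $B\subset\mathcal Q$ about the origin, we have $|f_{j,\eta}|\le1$. The frequency sets are disjoint, so
$$Q\Big(\sum_jt_jf_{j,\eta}\Big)=\|t\|_2^2\,\eta\qquad(t\in\mathbb R^{N+1}).$$

*Step 4: rounding to $\pm1$.* Let $\|t\|_1=1$ and $\eta\in B$. Cut the circle into $n$ equal arcs, where $k$ divides $n$. Split the arc with left endpoint $\theta$ into consecutive pieces of relative lengths $|t_0|,\dots,|t_N|$. On piece $j$, let $U_{t,\eta}$ equal $\mathrm{sign}(t_j)$ on the first fraction $(1+f_{j,\eta}(\theta))/2$, and $-\mathrm{sign}(t_j)$ on the rest.

Then $U_{t,\eta}$ is a $\pm1$-valued step function with period $2\pi/k$. It is odd in $t$ and depends continuously on $(t,\eta)$ in $L^1$. Its mean on the arc is $\sum_jt_jf_{j,\eta}(\theta)$.

As $n\to\infty$, each Fourier coefficient of $U_{t,\eta}$ converges to that of $\sum_jt_jf_{j,\eta}$, uniformly in $(t,\eta)$. Since $q_m\to0$ and $\sum_m|\widehat U_m|^2=1$, we get $Q(U_{t,\eta})\to\|t\|_2^2\,\eta$ uniformly. Also $\|t\|_2^2\ge1/(N+1)$. So for large $n$,
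$$\langle Q(U_{t,\eta}),\eta\rangle>0\qquad\text{for all }t\text{ and all }\eta\in\partial B .$$
Identify the $\ell_1$ sphere with $\mathbb S^N$ radially. Lemma 9 in Appendix B gives $(t,\eta)$ with $Q(U_{t,\eta})=0$ and $R(U_{t,\eta})=0$, as required. □

**Proof of Theorem 2.** For $L\ge4$, combine Lemmas 3 and 6.

For $L\in\{2,3\}$, take $\Phi$ from Lemma 7 or Lemma 8. Let $\Theta\in\mathbb R^{d\times2}$ have orthonormal columns, both orthogonal to a unit vector $u$. Then
$$F_\Theta(X)=\langle\Phi(X\Theta),Xu\rangle \tag{7}$$
is a layer with keys $\Theta w_h$ and values $c_hu$. For $S=\mathrm{span}(u)$, the pair $(F_\Theta,X_S)$ is a function of $(\Phi(X\Theta),X_S)$, and $X_S$ is independent of $Z$. So $S$ is $(k-1)$-blind. Since $\Phi$ is nonconstant, $F_\Theta$ is not a function of $X_S$. Hence $k^\star(F_\Theta)\ge k$. □

**Proof of Theorem 3.** Let $k=2$ in part 1 and $k=k_L$ in part 2. All constants below depend only on $(H,L,\varepsilon)$. Let $E$ be the span of the keys and values, so $\dim E\le2H$.

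For a subspace $S$, an order $1\le j\le k$, and $\omega=(\lambda,\Xi)$ with the rows of $\Xi$ in $S$, define
$$M_j(\omega)=\mathbb E\big[e^{\mathrm i\lambda y+\mathrm i\langle\Xi,X\rangle}\,\mathrm{He}_j(Z)\big].$$
Here $\mathrm{He}_j$ is the Hermite tensor on the space of matrices with rows in $S^\perp$. We flatten $M_j$ to a real matrix acting on its first $\mathbb R^d$ index, stacking real and imaginary parts. By Bessel's inequality and $\|y\|_{L^2}\le H\sqrt L+1$, it is Lipschitz in $\omega$, with a constant independent of $d$ and $S$.

*Large singular directions are relevant.* For $B\in\mathbb R^{L\times d}$ put
$$\Psi(B)=\mathbb E\,e^{\mathrm i\lambda(F(X+B)+\xi)+\mathrm i\langle\Xi,X\rangle}=e^{-\mathrm i\langle\Xi,B\rangle}\,\mathbb E\big[e^{\mathrm i\lambda y+\mathrm i\langle\Xi,X\rangle}e^{\langle B,X\rangle-\|B\|^2/2}\big].$$
The first form shows that $\Psi$ depends only on $BP_E$. The second shows that $M_j$ is the restriction of $\nabla^j\Psi(0)$ to matrices with rows in $S^\perp$. With Bessel's inequality, it also bounds $\|\nabla^j\Psi(0)\|_F$ by a number $A_1=A_1(R,k)$ whenever $\|\omega\|\le R$. Consequently,
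$$\mathrm{rank}\,M_j\le2H,\qquad\|M_j(\omega)\,\theta\|\le A_1\|P_E\theta\|\quad\text{for }\theta\in S^\perp. \tag{8}$$

*A uniform signal.* We claim that there are constants $R,\eta>0$ such that
$$\|F-\mathbb E[F\mid X_S]\|_{L^2}\ge\varepsilon/3\quad\Longrightarrow\quad\|M_j(\omega)\|_{\rm op}\ge4\eta\ \text{ for some }j\le k,\ \|\omega\|\le R. \tag{9}$$
Let $S'=P_SE$. The projections $P_S$ and $P_{S'}$ agree on $E$. Replacing $S$ by $S'$ therefore changes neither $\mathbb E[F\mid X_S]$ nor, when $\Xi$ has rows in $S'$, the tensor $M_j(\omega)$. Since $\dim(E+S')\le4H$, it suffices to prove (9) for $d=4H$.

In that dimension, the weights, $\beta\in[0,\infty]$, $\sigma\in[0,1]$ and $S$ range over a compact space. By dominated convergence, $F$ depends continuously on its parameters in $L^2$. The residual in (9) is also continuous. This is clear in $S$ for polynomials, and conditional expectation is a contraction. For fixed $(\lambda,\Xi)$, the tensor $M_j(\lambda,\Xi P_S)$ is continuous as well.

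In part 1, Theorem 1 and (1) show that some such tensor is nonzero at every point of the compact set where the residual is at least $\varepsilon/3$. A finite subcover gives (9).

In part 2, consider the points where the residual is at least $\varepsilon/3$ and all these tensors vanish. They form a compact set. By Theorem 2 it contains no point with $\beta=\infty$, so it lies in $\{\beta<\beta_0\}$ for some finite $\beta_0$. The same covering argument now applies on $\{\beta\ge\beta_0\}$.

*The iteration.* Given $S$, choose a grid in $\{\|\omega\|\le R\}$ on which every $M_j$ is approximated to within $\eta$. Using fresh samples, estimate each matrix on the grid to operator error $\eta$.

If all estimates have norm below $2\eta$, stop. By (9), the residual is then below $\varepsilon/3$.

Otherwise, add to $S$ a leading right singular vector $\theta\in S^\perp$ of an estimate with norm at least $2\eta$. By (8), $\|P_E\theta\|\ge\eta/A_1$. The added vectors are orthonormal, so the sum of their values $\|P_E\theta\|^2$ is at most $2H$. At most $2HA_1^2/\eta^2$ vectors are therefore added. In particular, $\dim S$ and all grid sizes are bounded by constants.

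*Cost.* For $j\le2$, the matrices have $O(d)$ rows and columns. Against fixed unit vectors, each summand is dominated by Gaussian polynomials of degree at most two and bounded variance, so it is sub-exponential. Bernstein's inequality and a net show that $O(d)$ samples suffice. Forming and decomposing the matrices costs $O(d^3)$ operations.

For general $k$, the expected squared Frobenius error from $n$ samples is $O(d^k/n)$. So $O(d^k)$ samples and $O(d^{2k})$ operations suffice. In both cases a union bound over the constantly many estimates gives success probability at least $0.95$.

*The final fit.* By compactness, there is a constant degree beyond which the Hermite tail of every $F$ in the class has norm at most $\varepsilon/3$. The same then holds for $\mathbb E[F\mid X_S]$. This function has a constant number of Hermite coefficients up to that degree. With probability $0.95$, a constant number of fresh samples estimates them to total error $\varepsilon/3$. □

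**Proof of Theorem 4.** Use the layers (7) with $u$ fixed. Choosing frames at random gives $\exp(\Omega(d^\delta))$ frames orthogonal to $u$ such that, for distinct frames,
$$\|\Theta^\top\Theta'\|_{\rm op}\le d^{-(1-\delta)/2}.$$
The label is determined by $X$, $\Phi(X\Theta)$ and independent noise. It therefore suffices to treat queries about the pair $(X,\Phi(X\Theta))$.

Let $\pi$ be the law of $\Phi$. Under the null distribution, $X$ and $\phi\sim\pi$ are independent. The centred likelihood ratio is $\ell_\Theta=\mathbf 1\{\Phi(X\Theta)=\phi\}/\pi_\phi-1$. By blindness, each indicator $\mathbf 1\{\Phi=\phi\}$ has no Hermite components of degrees $1,\dots,k-1$. Mehler's formula then gives
$$|\langle\ell_\Theta,\ell_{\Theta'}\rangle|\le\sum_\phi\frac{\big|\mathrm{Cov}\big(\mathbf 1\{\Phi(X\Theta)=\phi\},\mathbf 1\{\Phi(X\Theta')=\phi\}\big)\big|}{\pi_\phi}\le7\,\|\Theta^\top\Theta'\|_{\rm op}^k .$$
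Put $\kappa=7d^{-(1-\delta)k/2}$ and suppose $\tau^2\ge2\kappa$. For a given query, let $J$ be the set of frames on which its mean exceeds the null mean by more than $\tau$. By Cauchy–Schwarz,
$$|J|^2\tau^2\le\Big\|\sum_{\Theta\in J}\ell_\Theta\Big\|^2\le7|J|+\kappa|J|^2 .$$
So $|J|\le7/\kappa$, and the same bound holds for deviations of the other sign.

Fix the algorithm's randomness and answer each query with its null mean. For small $c$, after $\exp(cd^\delta)$ queries these answers are still valid for all but a vanishing fraction of the frames. On the other hand, for distinct frames,
$$\|F_\Theta-F_{\Theta'}\|_{L^2}^2=\mathbb E\|\Phi(X\Theta)-\Phi(X\Theta')\|^2=(2-o(1))\,\mathrm{tr}\,\mathrm{Cov}(\Phi).$$
For a small constant $\varepsilon$, the output is therefore within $2\varepsilon$ of at most one target. The success probability on a uniformly random frame tends to zero.

Finally, a token whose score is $\Delta$ below the maximum receives softmax weight at most $e^{-\beta\Delta}$. Score differences have bounded density, so the softmax and hard layers differ by $O(\beta^{-1/2})$ in $L^2$. When $\sigma=1$, their sample laws differ by $O(\beta^{-1/2})$ in total variation. For $\beta\ge d^k$ this is $o(\sqrt\kappa)$, and the argument goes through with a larger $c'$. □

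## B AN AUXILIARY TOPOLOGICAL LEMMA

The following statement combines the theorems of Brouwer and Borsuk–Ulam. Its proof is the usual parity argument for the latter (Matoušek, 2003, Section 2.2).

**Lemma 9.** *Let $B\subset\mathbb R^q$ be a closed ball about the origin, and let $(Q,R):\mathbb S^N\times B\to\mathbb R^q\times\mathbb R^N$ be continuous. Suppose that $Q(t,\eta)$ is even in $t$, that $R(t,\eta)$ is odd in $t$, and that $\langle Q(t,\eta),\eta\rangle>0$ for $\eta\in\partial B$. Then $Q$ and $R$ have a common zero.*

**Proof.** Maps with these parities are sections of a vector bundle of rank $q+N$ over the compact manifold $\mathbb{RP}^N\times B$, which also has dimension $q+N$. Write $t=(t_0,\dots,t_N)$. The section $(\eta,t_1,\dots,t_N)$ has exactly one zero, and that zero is transverse.

The linear homotopy from this section to $(Q,R)$ has no zero over $\partial B$, because there its first component has positive inner product with $\eta$. Suppose $(Q,R)$ had no zero. Approximate the homotopy by a smooth one that is transverse to the zero section, keeping the initial section fixed. Its zero set is then a compact one-dimensional manifold with exactly one boundary point, which is impossible. □
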